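# Maximizing the Spread of Influence through an Undirected Network: A 0.7-Approximation for Independent Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract:** The influence maximization problem asks for $k$ members of a social network whose adoption of an innovation sets off the largest expected cascade. Kempe, Kleinberg and Tardos showed that greedy selection comes within a factor $1-1/\mathrm e-\varepsilon\approx 0.632$ of the optimum. For the Independent Cascade model on directed networks, they also showed that a better constant is NP-hard to obtain. On undirected networks, Khanna and Lucier improved the guarantee by an unspecified positive constant.

We give a randomized polynomial-time $0.7$-approximation for the Independent Cascade model on undirected networks. It applies to every budget, to arbitrary edge probabilities and to arbitrary non-negative node weights. The algorithm strengthens the usual fractional relaxation using partially revealed cascades, and rounds a fractional solution along the components of an independent sample of the network. The analysis relies on the recently proved Kozma–Nitzan inequality from percolation theory.

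**Key words and phrases:** social networks, approximation algorithms, influence, percolation, randomized rounding

## 1 Introduction

People learn about new ideas and products largely from one another. An organization that can approach only a few individuals directly will therefore want to choose those whose example is likely to travel far. Kempe, Kleinberg and Tardos [11] cast this choice as a discrete optimization problem. One is given a network and a random process by which active nodes activate their neighbors. The goal is a set $A$ of at most $k$ initially active nodes that maximizes $\sigma(A)$, the expected number of nodes that are eventually active.

Their main theorem [11, Theorem 1.1] is a $(1-1/\mathrm e-\varepsilon)$-approximation for the Linear Threshold and Independent Cascade models. For independent cascades, this constant cannot be raised in general: directed edges from sets to their elements encode MAXIMUM COVERAGE, for which $1-1/\mathrm e$ is the threshold of hardness [5].

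That encoding depends on influence flowing in one direction only. Many social ties are mutual, and the uniform-probability cascades on co-authorship graphs in the experiments of [11] are of this kind. In a symmetric network, two nodes that reliably reach a common third node also reliably reach each other. An algorithm can observe this redundancy and avoid paying for both nodes. In this article, we turn this observation into an explicit performance guarantee.

### 1.1 Our results

Call an instance of the Independent Cascade model *undirected* if $p_{u,v}=p_{v,u}$ for all pairs of nodes. For these instances, we improve the main theorem of [11] as follows.

**Theorem 1.1.** *For undirected instances of the Independent Cascade model, there is a randomized algorithm that, with probability at least $1-\eta$, finds a set $S$ of at most $k$ nodes with*
$$\sigma(S)\ \ge\ 0.7\cdot\max_{|A|\le k}\sigma(A).$$
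*Its running time is polynomial in the input size and $\log(1/\eta)$. The same holds for the weighted influence function with arbitrary non-negative node weights.*

The algorithm first spreads the budget fractionally over the nodes. Independent rounding of such a solution loses the most when the nodes that can reach a target carry about one unit of mass. The standard relaxation counts this target as fully activated, while rounding may reach it with probability only $1-1/\mathrm e$.

To study this case, we reveal the edges around the target one at a time. We flag a node when its conditional probability of reaching the target rises to $3/5$. Informally, there are two possibilities. If the flagged nodes succeed or fail nearly independently, then no integral solution attains the fractional value either, and the relaxation can be tightened. If they tend to succeed together, then they must often be connected to each other in the original network, and the rounding can be improved. Sections 4 and 5 make these two statements quantitative, and Section 6 combines them.

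### 1.2 Related work

The closest work is that of Khanna and Lucier [12]. They proved that on undirected instances the greedy algorithm achieves $1-1/\mathrm e+c$ for some constant $c>0$, and that the problem remains APX-hard. To our knowledge, theirs is the best guarantee in the literature. The idea of beating $1-1/\mathrm e$ by analyzing bond percolation is due to them.

Schoenebeck and Tao [15] established APX-hardness on undirected graphs for both models of [11]. Schoenebeck, Tao and Yu [16] showed that in the undirected Linear Threshold model, the advantage of the greedy algorithm over $1-1/\mathrm e$ vanishes as $k$ grows. We make no claim about that model.

Other work keeps the factor $1-1/\mathrm e-\varepsilon$ and improves [11] in different respects. Mossel and Roch [14] extended it to all submodular threshold functions. Borgs et al. [4] obtained fast algorithms by sampling the set of nodes that reach a random target, a viewpoint we also adopt. Seddighin [17] and Zhang [19] recently achieved nearly linear running times independent of $k$.

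Our starting relaxation is the coverage linear program studied by Ageev and Sviridenko [1]. The random "ghost" nodes of Section 3.2 are a standard device in percolation theory (see, e.g., [2]). Gladkov and Zimin [7] and Gladkov [6] used adaptive exploration to limit how strongly three nodes can be correlated under bond percolation, and Lemmas 4.1 and 4.2 are in the same spirit.

## 2 The model and the tools

### 2.1 Undirected cascades

Let $G=(V,E)$ be an undirected graph on $n$ nodes with rational edge probabilities $p_e\in(0,1]$, and let $k\ge1$. A node that becomes active makes one attempt on each inactive neighbor. The attempt succeeds independently, with the probability of the connecting edge.

No edge is tried twice, so we may flip one coin per edge in advance and call the edge *live* or *blocked* accordingly. The connected components of the live edges are called *clusters*, and $C_v$ denotes the cluster of $v$. A seed set $A$ activates $v$ exactly when $A\cap C_v\neq\emptyset$. We write
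$$\tau(u,u')=\Pr[u'\in C_u],\qquad \kappa(u,u')=\min\{1,\tfrac32\,\tau(u,u')\}.$$
For a vector $x$ and a node set $K$, let $x(K)=\sum_{u\in K}x_u$. All constants hidden by $O(\cdot)$ are absolute.

### 2.2 Node weights

We allow rational node weights $\omega_v\ge0$ with total $W>0$, and set
$$\sigma(A)=\sum_v\omega_v\Pr[A\cap C_v\ne\emptyset].$$
We also allow the seeds to be restricted to a non-empty set $V_0\subseteq V$. Let $\mathrm{OPT}$ be the largest influence of at most $k$ nodes of $V_0$. We prove the following more general statement.

**Theorem 2.1.** *Given an undirected instance and $\delta\in(0,1/50]$, a randomized algorithm finds $S\subseteq V_0$ with $|S|\le k$ and*
$$\mathbb E[\sigma(S)]\ \ge\ 0.701\cdot\mathrm{OPT}-O(\delta)\,W,$$
*in time polynomial in the input size and $1/\delta$.*

*Proof of Theorem 1.1.* If $V_0=V$, seeding the heaviest node shows that $\mathrm{OPT}\ge W/n$. Taking $\delta$ to be a small constant times $1/n$ gives $\mathbb E[\sigma(S)]\ge0.7005\cdot\mathrm{OPT}$. Since $\sigma(S)\le\mathrm{OPT}$ always, a run achieves $0.7003\cdot\mathrm{OPT}$ with probability at least $0.0002$.

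Perform $O(\log(2/\eta))$ independent runs. By simulation and Hoeffding's inequality, we can estimate the influence of all their outputs to within $10^{-4}W/n$, with failure probability $\eta/2$. Return the output with the largest estimate. □

The same proof gives the factor $0.7$ for unit weights and any $V_0$, because then $\mathrm{OPT}\ge1=W/n$.

### 2.3 Correlation inequalities and dependent rounding

We use three known results. The first is *Harris's inequality* [9]: two functions of independent edges that are both non-decreasing, or both non-increasing, have non-negative covariance.

The second was posed by Kozma and Nitzan [13, Conjecture 4] and settled in 2026. Blanc-Renaudie [3] proves a stronger form; see also Gouéré [8], who presents an AI-produced proof of the original connection inequality, and Jiang, Lang and Sun [10].

**Theorem 2.2** (Kozma–Nitzan inequality [3])**.** *Consider a finite undirected graph with independent live edges. Let $H$ be a non-decreasing real function on node sets, $B$ a non-empty node set, and $v$ a node. Then*
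$$\mathbb E\big[H(C_v)\,\mathbf 1\{C_v\cap B\ne\emptyset\}\big]\ \ge\ \min_{b\in B}\ \mathbb E\big[H(C_b)\,\mathbf 1\{C_v\cap B\ne\emptyset\}\big].$$

We need only the following consequence, which is immediate from Harris's inequality: if $\mathbb E[H(C_b)]\ge0$ for every $b\in B$, then the left-hand side is non-negative.

The third result is Srinivasan's dependent rounding.

**Theorem 2.3** ([18])**.** *Given numbers $a_i\in[0,1]$ whose sum is at most the integer $k$, one can sample in polynomial time a set $J$ of at most $k$ indices such that $\Pr[J\cap I=\emptyset]\le\prod_{i\in I}(1-a_i)$ for every index set $I$.*

## 3 Approximation algorithm and analysis

In this section, we specify the algorithm and reduce Theorem 2.1 to two lemmas. Fractional solutions lie in the polytope
$$\mathcal P=\{x\in[0,1]^V:\ x(V)\le k,\ \ x_u=0\text{ for }u\notin V_0\}.$$

### 3.1 Rounding along clusters

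The rounding makes nodes compete for the same seed when they fall into a common cluster of a fresh sample.

**Algorithm 1** $\mathrm{Round}(x)$

1. Sample the live edges of $G$.
2. For each cluster $P$ with mass $m=x(P)>0$, create $\lfloor m\rfloor$ tickets of value $1$ and one ticket of value $m-\lfloor m\rfloor$.
3. Give each ticket of $P$ independently to a node $u\in P$, chosen with probability $x_u/m$.
4. Apply Theorem 2.3 to the values of all tickets. Output the holders of the selected tickets.

The ticket values sum to $x(V)\le k$, so the output is always feasible.

### 3.2 A stronger relaxation

For each $v\in V$, construct a graph $G_v$ as follows. Attach a new *root* $r$ to $v$ by an edge of probability $1/2$. Then replace every edge by a path whose edge probabilities lie in $[1-\delta,1]$ and multiply to the original probability. An edge of probability $p$ needs $O(1+\delta^{-1}\log(1/p))$ new edges, so $G_v$ has polynomial size. The distribution of connections among the nodes of $V$ is unchanged.

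A *state* labels each edge of $G_v$ as live, blocked or unrevealed. For a state and a node $u\in V$, let $q_u$ be the probability that $u$ is connected to $r$ when the unrevealed edges are sampled.

To estimate these numbers, we draw once and for all a *table* of independent live-edge samples of each $G_v$. The estimate $\hat q_u$ is the fraction of these samples in which $u$ is connected to $r$, after the revealed edges have been overwritten by their labels. Call the table *accurate* if $|\hat q_u-q_u|\le\delta$ for all $v$, all $u$ and all states. If every $G_v$ has at most $m'$ edges, then each has at most $3^{m'}$ states. By Hoeffding's inequality, $O(\delta^{-2}(m'+\log(n/\delta)))$ samples per graph give an accurate table with probability at least $1-\delta$.

**Algorithm 2** $\mathrm{Probe}(x)$

1. Choose $v$ with probability $\omega_v/W$, and sample the live edges of $G_v$ afresh. Let $C$ be the set of nodes of $V$ connected to $r$.
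2. Form a *ghost set* $T$ containing each $u\in V$ independently with probability $1-\mathrm e^{-0.28x_u}$. Let $\mathcal E$ be the event $C\cap T=\emptyset$. If $\mathcal E$ fails, set $R=\emptyset$ and stop.
3. Let $D$ be the union of the clusters of $T$ in $G_v$. Reveal all edges incident to $D$, and set $U=\{r\}$.
4. While some unrevealed edge has exactly one endpoint in $U$, reveal the first such edge in a fixed order. If it is live, add its other endpoint to $U$. After each revelation, *flag* every unflagged $u\in V$ with $\hat q_u\ge3/5$.
5. Let $R$ be the set of flagged nodes, ordered by flagging time, with ties broken in a fixed order.

When the exploration ends, $U$ is the cluster of $r$ and $\hat q_u=1$ for all $u\in C$. Hence $C\subseteq R$ on $\mathcal E$. By construction, for all node sets $A$ and all possible values $K$ of $C$,
$$\Pr[C\cap A\neq\emptyset]=\frac{\sigma(A)}{2W},\qquad \Pr[\mathcal E\mid C=K]=\mathrm e^{-0.28\,x(K)}.\tag{3.1}$$

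Each probe defines a concave function of $w\in\mathcal P$:
$$\varphi(w)=\begin{cases}\min\{w(C),1\}&\text{if $\mathcal E$ fails,}\\[2pt] \frac25\min\{w(C),2\}+\frac9{25}\min\{w(R),1\}&\text{if $\mathcal E$ holds.}\end{cases}$$
For a fixed table, let $\Phi_x(w)$ be the expectation of $\varphi(w)$ under $\mathrm{Probe}(x)$. The next two lemmas say that $\Phi_x$ is always a relaxation, and that it can be rounded well at the point $x$ itself.

**Lemma 3.1.** *If the table is accurate, then for all $x\in\mathcal P$ and all feasible seed sets $A$,*
$$\Phi_x(\mathbf 1_A)\ \ge\ \frac{\sigma(A)}{2W}-O(\delta).$$

**Lemma 3.2.** *If the table is accurate, then for all $x\in\mathcal P$,*
$$\frac{\mathbb E[\sigma(\mathrm{Round}(x))]}{2W}\ \ge\ 0.701\,\Phi_x(x)-O(\delta).$$

### 3.3 Finding the fractional solution

The relaxation depends on the point being rounded, so maximizing it once is not enough. We instead use Zinkevich's online gradient method [20].

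**Algorithm 3** The approximation algorithm

1. Draw the table. Set $N=\lceil n/\delta\rceil^2$ and $x^{(1)}=0$.
2. For $j=1,\dots,N$: obtain $\varphi_j$ from $\mathrm{Probe}(x^{(j)})$, take a supergradient $g_j\in[0,1]^V$ of $\varphi_j$ at $x^{(j)}$, and let $x^{(j+1)}$ be the Euclidean projection of $x^{(j)}+g_j/\sqrt N$ onto $\mathcal P$.
3. Output $\mathrm{Round}(x^{(j)})$ for a uniformly random $j\le N$.

*Proof of Theorem 2.1.* All steps take polynomial time. The random choices can be implemented with exponentially small error in total variation, which the $O(\delta)$ term absorbs.

Let $w$ be the indicator vector of an optimal set. Projection does not increase the distance to $w$, so concavity gives
$$\|x^{(j+1)}-w\|^2\le\|x^{(j)}-w\|^2-\frac2{\sqrt N}\big(\varphi_j(w)-\varphi_j(x^{(j)})\big)+\frac nN .$$
Summing over $j$ and using $\|w\|^2\le n$, we obtain
$$\frac1N\sum_j\varphi_j(x^{(j)})\ \ge\ \frac1N\sum_j\varphi_j(w)-\delta .$$

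Condition on an accurate table. Given the earlier rounds, $\varphi_j$ has expectation $\Phi_{x^{(j)}}$. By Lemma 3.1, the average of $\mathbb E[\Phi_{x^{(j)}}(x^{(j)})]$ over $j$ is therefore at least $\mathrm{OPT}/(2W)-O(\delta)$. Lemma 3.2 now yields the claimed bound. The possibility of an inaccurate table costs at most $\delta W$. □

## 4 The exploration technique

In this section, we prove Lemma 3.1 and bound the correlations among flagged nodes. From now on, we fix $x\in\mathcal P$ and an accurate table.

At any time in Step 4 of a probe, the unrevealed edges are independent and have their original probabilities. Thus $q_u$ is the conditional probability that $u\in C$. The edge about to be revealed is live with probability at least $1-\delta$, and blocking it cannot increase $q_u$. Consequently,
$$\text{one revelation multiplies $q_u$ by at most $1/(1-\delta)$.}\tag{4.1}$$
Initially $q_u\le1/2$. Just before the revelation at which $u$ is flagged, we therefore have $q_u<3/5+\delta$. It follows that
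$$\tfrac35-\delta\ \le\ q_u\ \le\ \tfrac35+2\delta\qquad\text{when $u$ is flagged.}\tag{4.2}$$

### 4.1 Bounding integral solutions

*Proof of Lemma 3.1.* Let $b=|A\cap C|$. By (3.1), we must show that $\mathbb E[\varphi(\mathbf 1_A)]\ge\Pr[b\ge1]-O(\delta)$. If $\mathcal E$ fails, then $\varphi(\mathbf 1_A)=\mathbf 1\{b\ge1\}$. If $\mathcal E$ holds and no node of $A$ is flagged, then $b=0$.

In the remaining case, condition on the history up to the time when the first node $u$ of $A$ is flagged. Write $q=q_u$. Let $\beta$ be the conditional probability that $C$ meets $A\setminus\{u\}$, and let $\gamma$ be the probability that this happens and also $u\in C$. Harris's inequality gives $\gamma\ge q\beta$.

The conditional probability of $b\ge1$ is $F=q+\beta-\gamma$, so $qF\le q^2+(1-q)\gamma$. Adding $(1-q)F$ to both sides,
$$F\ \le\ q^2+(1-q)(F+\gamma)\ \le\ q^2+(1-q)\,\mathbb E[\min\{b,2\}].$$
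By (4.2), the right-hand side is $\frac9{25}+\frac25\mathbb E[\min\{b,2\}]+O(\delta)$. Since $R$ meets $A$, this is the conditional expectation of $\varphi(\mathbf 1_A)$, up to $O(\delta)$. □

### 4.2 Pairs of nodes

The next lemma uses the symmetry of the network. In any state of the exploration, two nodes can be correlated only to the extent that they are connected in the original graph. Write $I_u=\mathbf 1\{u\in C\}$.

**Lemma 4.1.** *At any time in Step 4 of a probe, and for all $u,u'\in V$,*
$$\mathbb E[I_uI_{u'}\mid\text{history}]\ \le\ q_uq_{u'}+(1-q_u)\,\tau(u,u').$$

*Proof.* If either node lies in $U\cup D$, its indicator is already determined, and the left-hand side equals $q_uq_{u'}$.

Otherwise, let $K$ be the cluster of $u$ in the graph obtained from $G_v$ by deleting $U\cup D$. All edges of this graph are unrevealed, so $\Pr[u'\in K]\le\tau(u,u')$. For each possible value of $K$, define two numbers:

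- $\pi(K)$ is the probability that some unrevealed edge between $K$ and $U$ is live.
- $\rho(K)$ is the probability that $u'$ has a live path to $U$ avoiding $K\cup D$. It is $0$ if $u'\in K$.

Given $K$, these two events depend on disjoint sets of edges, and neither set is affected by the conditioning on $K$. The first event is $u\in C$. When $u'\notin K$, the second is $u'\in C$. When $u'\in K$, the two nodes lie in $C$ together or not at all. Hence
$$\mathbb E[\pi(K)]=q_u,\qquad \mathbb E[\rho(K)]\ge q_{u'}-\tau(u,u'),\qquad \mathbb E[(1-I_u)I_{u'}]=\mathbb E[(1-\pi(K))\rho(K)].$$

Both $1-\pi(K)$ and $\rho(K)$ are non-increasing in $K$, and thus in the set of live edges. Harris's inequality gives
$$\mathbb E[(1-I_u)I_{u'}]\ \ge\ (1-q_u)\big(q_{u'}-\tau(u,u')\big),$$
which rearranges to the claim. □

We get a better bound for flagged nodes by letting the exploration run a little further before applying Lemma 4.1.

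**Lemma 4.2.** *Let $u,u'\in V$, possibly equal, and let $\kappa=\kappa(u,u')$. At the first time when both are flagged,*
$$\mathbb E\big[(4-\kappa)I_uI_{u'}-\tfrac32(I_u+I_{u'})\ \big|\ \text{history}\big]\ \le\ O(\delta).$$

*Proof.* If $\kappa=1$, the expression inside the expectation is never positive. So assume that $\kappa<1$, and hence $\tau(u,u')=2\kappa/3$.

Continue the exploration until $\max\{q_u,q_{u'}\}\ge2/3$ or the exploration ends. It suffices to bound the conditional expectation at this stopping time. If the level $2/3$ is never reached, then $I_u=I_{u'}=0$. Otherwise, let $a\ge a'$ be the two conditional probabilities at the stopping time. By Lemma 4.1, the conditional expectation is at most
$$\Lambda(a,a')=(4-\kappa)\Big(aa'+\tfrac23\kappa(1-a)\Big)-\tfrac32(a+a').$$

If we stopped immediately, then $a'=3/5+O(\delta)$ by (4.2). If we stopped later, then $a=2/3+O(\delta)$ by (4.1). It is therefore enough to prove $\Lambda\le0$ on the two segments
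$$\{a=\tfrac23,\ 0\le a'\le\tfrac23\}\qquad\text{and}\qquad\{a'=\tfrac35,\ \tfrac23\le a\le1\}.$$
The function $\Lambda$ is affine on each segment, and the endpoint $(\frac23,\frac35)$ of the second lies on the first. At the other three endpoints,
$$\Lambda(\tfrac23,0)=\tfrac29\kappa(4-\kappa)-1,\qquad \Lambda(\tfrac23,\tfrac23)=-\tfrac29(1-\kappa)^2,\qquad \Lambda(1,\tfrac35)=-\tfrac35\kappa .$$
None of these is positive. □

### 4.3 The first unit of flagged mass

Go through the flagged nodes in order, and give each node $u$ the largest weight $\lambda_u\le x_u$ that keeps the total weight at most $1$. Unflagged nodes get weight $0$. Thus $\lambda_u$ is known when $u$ is flagged, and
$$L:=\sum_u\lambda_u=\min\{x(R),1\}.$$
We record the part of this weight that ends up in $C$, its total, and how well it is connected:
$$\xi_u=\lambda_uI_u,\qquad z=\sum_u\xi_u,\qquad Q=Q(\xi)=\sum_{u,u'}\xi_u\xi_{u'}\,\kappa(u,u').$$
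The last sum is over ordered pairs, including $u=u'$. We have $0\le z\le\min\{x(C),1\}$ and $0\le Q\le1$. All of $L$, $z$ and $Q$ vanish when $\mathcal E$ fails.

**Lemma 4.3.** $\ \mathbb E[z]\ge\frac35\mathbb E[L]-\delta\ $ *and* $\ \mathbb E[4z^2-3z-Q]\le O(\delta)$.

*Proof.* For the first bound, condition each term $\lambda_uI_u$ on the history when $u$ is flagged, and apply (4.2).

For the second, the product $\lambda_u\lambda_{u'}$ is known once both nodes are flagged. Multiply the inequality of Lemma 4.2 by this product, take expectations, and sum over ordered pairs. The products sum to $L^2\le1$, so we obtain $\mathbb E[4z^2-Q-3zL]\le O(\delta)$. Finally, $zL\le z$. □

## 5 The gain from rounding along clusters

Lemma 4.3 shows that $Q$ must be large on average if $z$ is usually close to $0$ or $1$. We now show that Algorithm 1 profits from a large $Q$.

The obstacle is that a cluster of large mass issues many tickets, so its nodes hardly compete. We measure this effect by the non-decreasing function
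$$h(m)=\begin{cases}0&0\le m\le1,\\ \min\{(m-1)/7,\ 1/10\}&1\le m\le2,\\ 3/5-2/m^2&m\ge2,\end{cases}$$
and set $\zeta_u=\mathbb E[h(x(C_u))]$. For a fixed set $K\subseteq V$, define
$$M_s=x(\{u\in K:\zeta_u>s\}),\qquad Z(K)=\mathrm e^{-x(K)}\int_0^\infty\big(\mathrm e^{M_s}-1\big)\,ds .$$

### 5.1 Hitting a fixed set

**Lemma 5.1.** *Let $K\subseteq V$ and $y=x(K)$. Let $\xi$ be any vector supported on $K$ with $0\le\xi\le x$ and $\xi(K)\le1$. Then $S=\mathrm{Round}(x)$ satisfies*
$$\Pr[S\cap K\ne\emptyset]\ \ge\ 1-\mathrm e^{-y}+\tfrac15\,\mathrm e^{-y}Q(\xi)-0.291\,Z(K).$$

*Proof.* Condition on the clusters sampled by Algorithm 1. For a ticket $i$ of value $a_i$ issued by cluster $P$, put
$$t_i=a_i\,\frac{x(K\cap P)}{x(P)},\qquad t_i'=a_i\,\frac{\xi(P)}{x(P)} .$$
Then $0\le t_i'\le t_i\le1$, $\sum_it_i=y$ and $\sum_it'_i\le1$. Apply Theorem 2.3 to the tickets held by nodes of $K$, and average over the independent holders. Since $(1-t)\mathrm e^t$ is decreasing on $[0,1]$, the probability of missing $K$ is at most
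$$\prod_i(1-t_i)\ =\ \mathrm e^{-y}\prod_i(1-t_i)\mathrm e^{t_i}\ \le\ \mathrm e^{-y}\prod_i(1-t'_i)\mathrm e^{t'_i}.$$

Let $\Sigma=\sum_i(t_i')^2\le1$. By Cauchy–Schwarz, $\sum_i(t'_i)^3\ge\Sigma^2$. Using $(1-t)\mathrm e^t\le\exp(-t^2/2-t^3/3)$, and then $\ln(1-t)\ge-t-t^2$ for $0\le t\le1/2$, we get
$$\prod_i(1-t'_i)\mathrm e^{t'_i}\ \le\ \exp(-\Sigma/2-\Sigma^2/3)\ \le\ 1-\Sigma/2 .$$
Removing the conditioning,
$$\Pr[S\cap K\ne\emptyset]\ \ge\ 1-\mathrm e^{-y}+\tfrac12\mathrm e^{-y}\,\mathbb E[\Sigma].\tag{5.1}$$

Next, the tickets of a cluster of mass $m>0$ satisfy $\sum_i(a_i/m)^2\ge3/5-h(m)$. Indeed, the sum is $1$ for $m\le1$, and at least $2/m^2$ for $m\ge2$. For $m=1+s$ with $s\in[0,1]$, it equals
$$\frac{1+s^2}{(1+s)^2}=\frac12+\frac{(1-s)^2}{2(1+s)^2}\ \ge\ \frac12+\frac{(1-s)^2}8,$$
and $(1-s)^2/8+s/7\ge5/49>1/10$.

Therefore $\Sigma\ge\sum_P\xi(P)^2\big(3/5-h(x(P))\big)$. When $u$ and $u'$ share a cluster, its $h$-value is both $h(x(C_u))$ and $h(x(C_{u'}))$. Expanding the squares gives
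$$\mathbb E[\Sigma]\ \ge\ \sum_{u,u'}\xi_u\xi_{u'}\Big(\tfrac35\tau(u,u')-\min\{\zeta_u,\zeta_{u'}\}\Big)\ \ge\ \tfrac25Q(\xi)-\int_0^\infty\xi(\{u:\zeta_u>s\})^2\,ds .$$

The ratio $(\mathrm e^M-1)/M^2$ decreases on $(0,1]$, so $M^2\le(\mathrm e^M-1)/(\mathrm e-1)$ there. Since $\xi(\{u:\zeta_u>s\})\le\min\{M_s,1\}$, the integral is at most $\mathrm e^{y}Z(K)/(\mathrm e-1)$. Substitute into (5.1), and note that $1/(2(\mathrm e-1))<0.291$. □

### 5.2 Paying for heavy clusters

The loss $Z(C)$ depends on the typical clusters of the nodes in $C$, which may be much heavier than $C$ itself. The Kozma–Nitzan inequality lets us charge this loss to the outcomes in which $C$ is heavy.

**Lemma 5.2.** *For the set $C$ of a probe and $y=x(C)$,*
$$\mathbb E[Z(C)]\ \le\ \mathbb E\big[(1-\mathrm e^{-y})\,h(y)\big].$$

*Proof.* Both integrands vanish when $C=\emptyset$. It is therefore enough to prove the claim for $C=C_v$, the cluster of a fixed node in $G$.

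Fix a non-empty $B\subseteq V$, and define
$$H(K)=h(x(K))-\min_{b\in B\cap K}\zeta_b,$$
where the minimum over the empty set is taken to be $\max_u\zeta_u$. This function is non-decreasing. Since $b\in C_b$, we have $\mathbb E[H(C_b)]\ge\zeta_b-\zeta_b=0$ for every $b\in B$. Theorem 2.2 gives
$$\mathbb E\Big[\mathbf 1\{B\cap C_v\neq\emptyset\}\min_{b\in B\cap C_v}\zeta_b\Big]\ \le\ \mathbb E\big[\mathbf 1\{B\cap C_v\neq\emptyset\}\,h(y)\big].$$
This also holds trivially for $B=\emptyset$.

Now average over a random $B$ that contains each $u$ independently with probability $1-\mathrm e^{-x_u}$. The right-hand side becomes $\mathbb E[(1-\mathrm e^{-y})h(y)]$. Given $C_v=K$, the variable on the left exceeds $s\ge0$ exactly when $B$ meets $\{u\in K:\zeta_u>s\}$ and misses the rest of $K$. This has probability
$$(1-\mathrm e^{-M_s})\,\mathrm e^{-(y-M_s)}=\mathrm e^{-y}(\mathrm e^{M_s}-1).$$
Integrating over $s$ shows that the left-hand side becomes $\mathbb E[Z(C_v)]$. □

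## 6 Combining the bounds

It remains to prove Lemma 3.2. The preceding results reduce it to one inequality between real numbers, which we verify at the end of the section.

**Lemma 6.1.** *Let $y\ge0$, $0\le z\le\min\{y,1\}$ and $0\le Q\le1$, and write $d=\mathrm e^{-0.28y}$. Then*
$$\begin{aligned}&(1-\mathrm e^{-y})\big(1-0.291\,h(y)\big)+\tfrac15\mathrm e^{-y}Q+0.097\,d\,(4z^2-3z-Q)\\ &\qquad\ge\ 0.701\Big[(1-d)\min\{y,1\}+d\big(\tfrac25\min\{y,2\}+\tfrac35z\big)\Big].\end{aligned}\tag{6.1}$$

*Proof of Lemma 3.2.* Consider the following auxiliary experiment. Draw $C$ with its distribution under $\mathrm{Probe}(x)$. Then draw $\xi$ from its conditional distribution given this $C$ and the event $\mathcal E$. Write $\tilde{\mathbb E}$ for expectation in this experiment, and let $y=x(C)$. By (3.1), every function $f$ satisfies
$$\tilde{\mathbb E}[d\cdot f(C,\xi)]=\mathbb E[\mathbf 1_{\mathcal E}\,f(C,\xi)].\tag{6.2}$$

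Apply $\tilde{\mathbb E}$ to both sides of (6.1). Let $S=\mathrm{Round}(x)$ be independent of the experiment. By Lemmas 5.1 and 5.2, the first two terms on the left have total expectation at most
$$\Pr[S\cap C\ne\emptyset]=\frac{\mathbb E[\sigma(S)]}{2W}.$$
By (6.2) and Lemma 4.3, the third term has expectation at most $O(\delta)$.

On the right, (6.2) shows that the bracket has expectation
$$\mathbb E\big[(1-\mathbf 1_{\mathcal E})\min\{y,1\}\big]+\tfrac25\,\mathbb E\big[\mathbf 1_{\mathcal E}\min\{y,2\}\big]+\tfrac35\,\mathbb E[z].$$
Lemma 4.3 gives $\frac35\mathbb E[z]\ge\frac9{25}\mathbb E[\min\{x(R),1\}]-\delta$. Hence this expectation is at least $\Phi_x(x)-\delta$. □

*Proof of Lemma 6.1.* Let $\Delta$ be the left-hand side of (6.1) minus the right-hand side. The variable $z$ enters $\Delta$ only through $d\cdot\psi(z)$, where
$$\psi(z)=0.097(4z^2-3z)-0.4206z=0.388z^2-0.7116z .$$
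This parabola has its minimum at $z^*=0.9170\ldots$, and $0.388(1-z^*)^2<0.0027$. Thus, for $z\le z'\le1$,
$$\psi(z)\ \ge\ \psi(z')-0.0027\cdot\mathbf 1\{z'>0.9\}.\tag{6.3}$$
We also use $\mathrm e^{-0.72}/5>0.097$. It implies that the coefficient of $Q$ in $\Delta$ satisfies
$$\tfrac15\mathrm e^{-y}-0.097d\ \ge\ 0.097\,d\,\big(\mathrm e^{-0.72(y-1)}-1\big).\tag{6.4}$$

**Case 1: $y\le1$.** For $y=0$ the claim follows from (6.4), so let $y>0$. Here $h(y)=0$, and the coefficient of $Q$ is non-negative. By (6.3) with $z'=y$,
$$\Delta\ \ge\ y\,g(y)-0.0027\cdot\mathbf 1\{y>0.9\},\qquad g(y)=\frac{1-\mathrm e^{-y}}y-0.701+0.097\,d\,(4y-3).$$
Taylor's theorem gives
$$\frac{1-\mathrm e^{-y}}y\ge1-\frac y2+\frac{y^2}6-\frac{y^3}{24}+\frac{y^4}{144},\qquad -0.0037\le d-(1-0.28y+0.0392y^2)\le0 .$$
Substituting and rounding the coefficients down, we obtain $1000\,g(y)\ge P(y)-0.36$, where
$$P(y)=8-30.52y+46.6y^2-26.5y^3+6.9y^4 .$$

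The polynomial $P$ is convex, because $P''(y)=93.2-159y+82.8y^2$ has no real root. From $P(0.5)=1.50875$ and $P'(0.5)=-0.345$ we get $P\ge1.3$ on $[0,1]$, so $g>0$. Moreover, $P(0.9)>3.48>P(0.5)$, so convexity gives $P>3.48$ on $[0.9,1]$. On that interval, $y\,g(y)>0.9\cdot0.00312>0.0027$. Hence $\Delta\ge0$.

For the remaining cases, $y\ge1$. Use (6.3) with $z'=1$, and (6.4) with $0\le Q\le1$. Since $0.097\,\mathrm e^{0.72}>0.199$, we obtain
$$\Delta\ \ge\ 0.299-0.801\mathrm e^{-y}-0.291(1-\mathrm e^{-y})h(y)-d\,\big(0.2804\min\{y-1,1\}+0.0027\big).\tag{6.5}$$

**Case 2: $1\le y\le2$.** Here $0.291(1-\mathrm e^{-y})\le0.252$, so $\Delta$ is at least
$$\Delta_2(y)=0.299-0.801\mathrm e^{-y}-0.252\,h(y)-\mathrm e^{-0.28y}\big(0.2804(y-1)+0.0027\big).$$
The function $h$ is affine on $[1,1.7]$ and on $[1.7,2]$. On each of these intervals,
$$\Delta_2''(y)\le-0.801\mathrm e^{-y}+0.158\mathrm e^{-0.28y}<0,$$
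because $\mathrm e^{0.72y}<4.23$. It thus suffices to check the three endpoints:
$$\Delta_2(1)>0.0022,\qquad\Delta_2(1.7)>0.0038,\qquad\Delta_2(2)>0.0036 .$$

**Case 3: $y\ge2$.** Here $h(y)=0.6-2/y^2\ge0.1$. By (6.5), $\Delta$ is at least
$$\Delta_3(y)=0.1244-0.772\mathrm e^{-y}+\frac{0.582}{y^2}-0.2831\mathrm e^{-0.28y}.$$
On $[2,4]$ we have $y^3\mathrm e^{-y}\ge1.08$ and $y^3\mathrm e^{-0.28y}\ge4.56$. Therefore
$$y^3\Delta_3'(y)\ \ge\ 0.772\cdot1.08+0.079\cdot4.56-1.164\ >\ 0,$$
and $\Delta_3(y)\ge\Delta_3(2)>0.0036$ on this interval. For $y\ge4$,
$$\Delta_3(y)\ \ge\ 0.1244-0.772\mathrm e^{-4}-0.2831\mathrm e^{-1.12}\ >\ 0.017 .$$
This completes the proof. □

## 7 Conclusions

When influence is mutual, the Independent Cascade model has useful structure beyond submodularity. Potential seeds whose effects are strongly correlated must also be likely to reach each other, and simulation reveals this. We have used this structure to raise the guarantee of Kempe, Kleinberg and Tardos from $1-1/\mathrm e-\varepsilon$ to $0.7$ on undirected networks.

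Several questions remain open. We do not expect $0.7$ to be the best possible constant, although APX-hardness [12, 15] rules out an approximation scheme under standard assumptions. A sharper form of Lemma 4.1, or a relaxation that uses more than the first flagged seed, might improve it. Our running time is a large polynomial, and it would be interesting to obtain a comparable guarantee at the speed of the algorithms in [4, 17, 19]. Finally, our rounding moves mass freely within a cluster, so it does not directly handle matroid constraints on the seed set.
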